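\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\BRp}{\mathrm{BR}^{\mathrm{pure}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cN}{\overline{N}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\RatB}{\mathcal{R}^{\beta}}
\newcommand{\RatS}{\mathcal{R}^{*}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
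\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\tr}{\rightsquigarrow}

\title{\textbf{Which Networks Admit Verification:\\ A Dichotomy for Network Rationalizability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Network rationalizability predicts play in a finite game when each player sees the mixed strategies of her out-neighbors in a directed network. FayazBakhsh and Fazli showed that predictions have short certificates on transitive tournaments and that elimination can run forever on the directed three-cycle. They asked whether membership is always decidable, whether the predicted sets are always semi-algebraic, and whether belief conjectures always have finite witness sets.

All three answers are negative, and we determine exactly which networks are responsible. Call a network \emph{ranked} if the players can be ordered so that, whenever $i$ observes $j$, every predecessor of $j$ other than $i$ is observed by both $i$ and $j$. On each fixed ranked network, elimination terminates in every game, the predicted set is semi-algebraic, witness sets of exponential size exist, and membership is in $\EXP$. On every other network there is a single game with integer payoffs in which membership of rational profiles is $\Pi^0_1$-complete and the other three properties fail too. The classification is the same for point and belief conjectures. It does not follow acyclicity: one player observing two others already causes undecidability. Finally, under point conjectures on the empty network, membership is $\PSPACE$-complete for two players and $\EXP$-complete for each larger fixed number of players.
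\end{abstract}

\medskip
\noindent\textbf{Keywords:} rationalizability, observation networks, peer-confirming equilibrium, undecidability, semi-algebraic sets.

\noindent\textbf{JEL Classification:} C62, C72, D83, D85.

\section{Introduction}

A player who sees only some of her opponents has to form a conjecture about the rest. If rationality is commonly known, the players in her conjecture need conjectures of their own, and so on. The network rationalizability of FayazBakhsh and Fazli \cite{FF} makes this precise for a finite game $\Gamma$ and a directed network $G$ along whose edges mixed strategies are observed. It predicts a set of profiles $\Rat(\Gamma,G)$ when conjectures are single profiles, and a superset $\RatB(\Gamma,G)$ when they are distributions over profiles. Although the game is finite, the chain of conjectures runs through a continuum of mixed profiles. This paper determines the networks on which the chain can always be checked by a finite computation.

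Several cases are treated in \cite{FF}. Membership is decidable on the empty and complete networks, and lies in $\ER$ on transitive tournaments \cite[Theorem~5.1]{FF}. On the directed three-cycle, elimination need not terminate, and point conjectures may need infinite witness sets \cite[Theorems~6.1 and~6.2]{FF}. Those examples leave room for a different decision procedure, for a finite description of the limit, and for finite witnesses under beliefs. All three possibilities are posed there as open questions.

We settle them for every network by one condition. A network is \emph{ranked} if its players can be numbered so that
\begin{equation}\label{eq:ranked}
  i\text{ observes }j,\quad k<j,\quad k\neq i
  \qquad\Longrightarrow\qquad
  i\text{ and }j\text{ both observe }k .
\end{equation}
Our main result is the dichotomy in Theorem~\ref{thm:main}. The first two items below are its two halves.

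\begin{enumerate}[label=(\arabic*)]
  \item \textbf{Ranked networks admit finite verification.} Fix a ranked network. Under both variants, elimination stops after exponentially many rounds, every predicted profile has a witness set of exponential size, and membership is in $\EXP$ (Theorem~\ref{thm:ranked}).
  \item \textbf{All other networks are universal.} On a network that is not ranked, every effectively closed subset of a cube is the preimage of the predicted set of some game under a polynomial embedding, for both variants at once (Theorem~\ref{thm:universal}). Hence membership is undecidable in one fixed game, the predicted set need not be semi-algebraic, and beliefs can need infinite witness sets. When payoffs are part of the input, even the largest predicted probability of a set of actions cannot be computed with error below $\frac12$ (Theorem~\ref{thm:gap}).
  \item \textbf{The exponential bound is attained for point conjectures.} On the empty network, membership in $\Rat$ is $\EXP$-complete for each fixed $n\ge3$. For $n=2$ it is $\PSPACE$-complete (Theorem~\ref{thm:empty}). So the polynomial algorithm asked for in \cite{FF} does not exist unless $\mathsf{P}=\PSPACE$.
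\end{enumerate}
Table~\ref{tab:summary} lists some instances. It shows that acyclicity, which separates the examples of \cite{FF}, is neither necessary nor sufficient for decidability.

\begin{table}[t]
\centering
\caption{Membership on some fixed networks, under both point and belief conjectures.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X l l}
\toprule
\textbf{Network} & \textbf{Ranked} & \textbf{Membership} \\
\midrule
Transitive tournament & yes & in $\ER$ \cite{FF} \\
Directed path $1\to2\to3$ & yes & in $\EXP$ \\
Directed three-cycle with one reverse edge added & yes & in $\EXP$ \\
Undirected: one clique and isolated players & yes & in $\EXP$ \\
\addlinespace[2pt]
Fork $1\leftarrow3\to2$ & no & $\Pi^0_1$-complete \\
Directed three-cycle & no & $\Pi^0_1$-complete \\
Every other undirected network & no & $\Pi^0_1$-complete \\
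\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Conjectures on networks.} The model and the questions come from \cite{FF}. So does the observation that optimality conditions can pass a real number from one conjecture to the next around a cycle. The solution concepts descend from rationalizability \cite{Bernheim,Pearce} and rationalizable conjectural equilibrium \cite{RW}. The peer-confirming equilibrium of Lipnowski and Sadler \cite{LS} is an earlier concept in which linked players have correct conjectures about each other, and this is commonly believed. Our results concern the formulation of \cite{FF}, and depend on mixed strategies being observed exactly.

\emph{Universality.} Datta \cite{Datta} realized every real algebraic variety by the totally mixed Nash equilibria of a three-player game. Vigeral and Viossat \cite{VV} realized non-empty compact semi-algebraic subsets of a cube as projections of equilibrium sets. We borrow from this literature the device of storing numbers in probabilities and checking arithmetic through another player's incentives. Equilibrium sets are always semi-algebraic. To go beyond them we reuse the same probabilities at every depth of the chain of conjectures, and apply the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}.

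\emph{Ordered information.} Finkbeiner and Schewe \cite{FS} proved that distributed synthesis is decidable exactly for architectures without an information fork. Their classification is close to ours in spirit, but concerns a different problem and has a different criterion. If the conclusion of \eqref{eq:ranked} is required of $i$ alone, one obtains the threshold digraphs \cite{CLMS}, a strictly larger class that contains the fork. Our decision procedure builds a finite bisimulation, an approach familiar from hybrid systems \cite{LPS}.

\emph{Complexity.} Pauly \cite{Pauly} studies the complexity of iterated elimination of pure strategies. In our lower bounds for the empty network, supports of mixed strategies encode machine configurations. Uniform mixing is enforced by a version of the matching-pennies device used in \cite{DGP}.

\section{Model}\label{sec:model}

\subsection{Games, justifications and elimination}

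A game $\Gamma$ has players $N=[n]=\{1,\dots,n\}$, finite action sets $A_i$, and payoffs $u_i$, extended multilinearly to $\Sigma=\prod_i\Delta(A_i)$. A network $G=(N,E)$ is a directed graph without loops, and $i$ \emph{observes} $j$ if $(i,j)\in E$. Write $N_i$ for the set of players whom $i$ observes, and $\cN_i=N_i\cup\{i\}$. For a finitely supported distribution $\mu$ on $\Sigma$, let $\BR_i(\mu)$ and $\BRp_i(\mu)$ be the mixed and pure maximizers of $\sum_\tau\mu(\tau)u_i(\cdot,\tau_{-i})$. Then
\begin{equation}\label{eq:support}
  \sigma_i\in\BR_i(\mu)\iff\supp(\sigma_i)\subseteq\BRp_i(\mu).
\end{equation}
An \emph{atom} of $\mu$ is a profile of positive weight.

\begin{definition}[Network rationalizability \cite{FF}]
The distribution $\mu$ \emph{justifies $i$ at $\sigma$} if its atoms agree with $\sigma$ on $\cN_i$ and $\sigma_i\in\BR_i(\mu)$. A set $\cS\subseteq\Sigma$ is \emph{self-sustaining under belief conjectures} if each player is justified at each $\sigma\in\cS$ by a distribution with atoms in $\cS$. It is \emph{self-sustaining under point conjectures} if one atom always suffices. The unions of all such sets are $\RatB(\Gamma,G)$ and $\Rat(\Gamma,G)$, respectively.
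\end{definition}

Clearly $\Rat\subseteq\RatB$. We write $\RatS$ for either set and call its elements \emph{predicted}. A \emph{witness set} for $\sigma$ is a self-sustaining set containing $\sigma$. The \emph{membership problem} on $G$ takes a game in normal form with rational payoffs and a rational profile, and asks whether the profile is predicted.

Let $\RatS_0=\Sigma$. Let $\RatS_{t+1}$ consist of the profiles at which every player has a justification, of the relevant kind, with atoms in $\RatS_t$. By \cite[Theorem~2.5]{FF}, these \emph{stages} are non-increasing and semi-algebraic, $\RatS$ is self-sustaining, and
\begin{equation}\label{eq:limit}
  \RatS=\bigcap_{t\ge0}\RatS_t .
\end{equation}
For each $t$, the assertion $\sigma\in\RatS_t$ is a first-order sentence over the reals, and so is decidable for rational data. Membership therefore always belongs to $\Pi^0_1$, the class of complements of recursively enumerable sets.

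\subsection{Ranked networks}

\begin{definition}[Transfers]
For distinct players $j,k$, write $j\tr k$ if some player $i\notin\{j,k\}$ observes $j$ and at least one of $i,j$ does not observe $k$. Such a player $i$ is a \emph{checker} for $j\tr k$.
\end{definition}

Informally, a player who knows the strategy of $j$ but not that of $k$ can vary the second while keeping the first, and the checker's payoff can tie the two together. Condition~\eqref{eq:ranked} says exactly that $j\tr k$ implies $j<k$. So $G$ is ranked if and only if $\tr$ has no cycle, which can be tested in polynomial time.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a network $G$. The following hold for both variants.
\begin{enumerate}[label=(\roman*)]
  \item If $G$ is ranked, then in every game the stages stabilize, the predicted set is semi-algebraic, and every predicted profile has a finite witness set. Membership on $G$ is in $\EXP$.
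  \item If $G$ is not ranked, there is a game with integer payoffs in which the stages never stabilize, the predicted set is not semi-algebraic, and some predicted rational profile has no finite witness set. The set of predicted rational profiles of this game is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:ranked} and part (ii) in Section~\ref{sec:unranked}. For the latter, only two kinds of cycle have to be considered.

\begin{proposition}[Obstructions]\label{prop:obstruction}
Let $j_0\tr\cdots\tr j_{L-1}\tr j_0$ be a shortest cycle of $\tr$, and let $i_p$ be a checker for $j_p\tr j_{p+1}$, with indices modulo $L$. Then either $L=2$, or $L=3$ and, for every $p$, the checker $i_p$ equals $j_{p-1}$ and does not observe $j_{p+1}$.
\end{proposition}

\begin{proof}
Let $L\ge3$, and suppose that $i_p\neq j_{p-1}$. By minimality $j_p\tr j_{p-1}$ fails, so both $i_p$ and $j_p$ observe $j_{p-1}$. One of these two does not observe $j_{p+1}$. She is a checker for $j_{p-1}\tr j_{p+1}$, which shortens the cycle. Hence $i_p=j_{p-1}$ for all $p$.

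Now $j_p=i_{p+1}$ observes $j_{p+1}$, so $i_p=j_{p-1}$ does not. Shifting the index, $j_p$ does not observe $j_{p+2}$. If $L\ge4$, then $j_{p-1}$ is a checker for $j_p\tr j_{p+2}$, which again shortens the cycle.
\end{proof}

\begin{example}[Three players]
By Proposition~\ref{prop:obstruction}, exactly four networks on three players are not ranked, up to isomorphism. One is the directed three-cycle. In the others, player~3 observes players 1 and 2, neither of whom observes the other, and none, one or both of them observe player~3.
\end{example}

\begin{example}[Undirected networks]
Suppose that observation is mutual. An induced path $j-i-k$ gives $j\tr k\tr j$, and so do two non-isolated players $j,k$ in different components. A ranked network thus consists of one clique and isolated players. Conversely, such a network satisfies \eqref{eq:ranked} when the clique is numbered first.
\end{example}

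\section{The Empty Network}\label{sec:empty}

We first show that, for point conjectures, the time bound of Theorem~\ref{thm:main}(i) cannot be improved in general. By \cite[Theorem~3.2(i)]{FF}, $\Rat(\Gamma,\emptyset)=\prod_iP_i$, where $(P_i)_i$ is the largest family of sets of mixed strategies such that every element of $P_i$ is a best response to an element of $\prod_{j\neq i}P_j$.

\begin{theorem}[Complexity of point-rationalizability]\label{thm:empty}
Membership in $\Rat(\Gamma,\emptyset)$ is $\PSPACE$-complete for $n=2$ and $\EXP$-complete for each fixed $n\ge3$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The empty network is ranked, so Theorem~\ref{thm:ranked} below covers $n\ge3$. For $n=2$, form a directed graph on the pairs $(i,B)$ with $\emptyset\neq B\subseteq A_i$. Draw an edge from $(i,B)$ to $(3-i,B')$ if all actions in $B$ are optimal against one strategy in $\Delta(B')$. A linear program decides this.

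If $\sigma_i\in P_i$, the supports of successive conjectures form an infinite walk from $(i,\supp(\sigma_i))$. Conversely, along any infinite walk, every strategy in one face $\Delta(B)$ is a best response to a strategy in the next. By maximality, all these faces lie in the corresponding sets $P_j$. Finally, an infinite walk exists if and only if a cycle is reachable. This can be decided in nondeterministic polynomial space, which equals $\PSPACE$.

\emph{Machines.} For $n=2$, take a deterministic polynomial-space machine for a $\PSPACE$-complete language. For $n\ge3$, take an alternating polynomial-space machine for an $\EXP$-complete language; it exists because alternating polynomial space equals $\EXP$ \cite{CKS}. We may assume that the machine has one tape and always halts, that its first step is deterministic, and that branching steps are binary and change only the state.

Write configurations as words $c_1\cdots c_T$ over a fixed alphabet, with the state recorded in the scanned cell and with fixed end markers $c_0,c_{T+1}$. Here $T$ is polynomial in the input length. In one move, Prover chooses $b\in\{0,1\}^T$, Refuter chooses $e\in[n-1]$, and $c$ is replaced by the word $c^e$ with
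\[
  c^e_h=\rho\big((c_{h-1},c_h,c_{h+1}),\,b_h,\,e\big)\qquad(h\in[T]).
\]
The local rule $\rho$ simulates a step of the machine. Existential steps follow the bit at the scanned cell, and universal steps branch according to whether $e=1$. An accepting configuration stays fixed, and a rejecting state produces a special letter $\bot$. Call $(c,b)$ \emph{safe} if Prover, opening with $b$ at $c$, can avoid $\bot$ forever. The input is accepted if and only if $(c^{\mathrm{init}},0)$ is safe.

\emph{The game.} Read player indices modulo $n$. Each player $i$ has two kinds of action.
\begin{itemize}
  \item A \emph{cell action} $(h,w,\epsilon)$ consists of a position $h\in[T]$, a window $w$ assigning letters other than $\bot$ to positions $h-1,h,h+1$ and respecting the end markers, and a bit $\epsilon$. It is \emph{refuted at} $e\in[n-1]$ if $\rho(w,\epsilon,e)=\bot$, or if player $i+e$ uses a cell action whose window assigns position $h$ a letter different from $\rho(w,\epsilon,e)$. It pays $-1$ if it is refuted at some $e$, and $0$ otherwise.
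  \item An \emph{audit} $(e,h)\in[n-1]\times[T]$ pays $1-T$ if player $i+e$ uses a cell action at position $h$, and $1$ otherwise.
\end{itemize}
Some audit has positive expected payoff unless every opponent gives probability exactly $1/T$ to each position, and in that case all audits pay $0$. So a cell action is optimal if and only if every opponent mixes in this way and the action is refuted with probability zero.

Let $s(c,b)$ be the uniform distribution on the $T$ actions $(h,(c_{h-1},c_h,c_{h+1}),b_h)$. It follows that $s(c,b)$ is a best response for $i$ exactly when, for each $e$, the word $c^e$ avoids $\bot$ and player $i+e$ gives probability $1/T$ to each position, using only windows of $c^e$.

If $(c,b)$ is safe, choose safe pairs $(c^e,b^e)$ for all $e$. Then $s(c,b)$ is a best response to the strategies $s(c^e,b^e)$. Hence the strategies of all safe pairs belong to every $P_i$.

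Conversely, let $s(c,b)\in P_i$. Then each $c^e$ avoids $\bot$, and some element of $P_{i+e}$ has support containing that of $s(c^e,b^e)$ for some $b^e$. By \eqref{eq:support} and maximality, $s(c^e,b^e)\in P_{i+e}$. Repeating this argument gives Prover a way to avoid $\bot$ forever. Thus the profile in which everyone plays $s(c^{\mathrm{init}},0)$ is predicted if and only if the input is accepted. For fixed $n$ the game has polynomial size.
\end{proof}

\section{Verification on Ranked Networks}\label{sec:ranked}

We color $\Sigma$ with finitely many colors so that elimination never separates two profiles of the same color. Each player contributes one component of the color, describing the justifications available to her. The next lemma lets us define these components one after another.

\begin{lemma}[Structure]\label{lem:structure}
If $G$ is ranked, one can number the players and choose sets $N_i\subseteq D_i\subseteq\cN_i$ with the following properties. Let $g_i$ be the first player outside $\cN_i$, or $n+1$ if there is none, and let $F_i=\{k:D_k\not\subseteq\cN_i\}$. Then:
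\begin{enumerate}[label=(\alph*)]
  \item $D_i\subseteq[g_i-1]$;
  \item $g_k>g_i$ for every $k\in F_i$;
  \item if $i\notin D_i$, then $i\notin D_k$ for every $k\in F_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a numbering that satisfies \eqref{eq:ranked}, and move the players whom nobody observes to the end. No observed player gains a predecessor, so \eqref{eq:ranked} still holds. Let $[m]$ be the set of observed players. If $i$ observes $j$, then $[j]\subseteq\cN_i$. Hence $N_i\subseteq[g_i-1]$ for all $i$.

Call $i\le m$ \emph{exceptional} if $g_i<i$. Let $i$ be exceptional and let $\ell$ observe her. By \eqref{eq:ranked}, $i$ observes all her predecessors other than $\ell$. So $\ell=g_i$, and in particular $i$ has only one observer. Moreover $\ell=i-1$, since otherwise $i$ would observe $i-1>g_i$. If $i<m$, then $i+1$ has an observer, who is not $i$ because $i+1>g_i$. Then \eqref{eq:ranked} makes $i+1$ a second observer of $i$, which is impossible. Thus only $m$ can be exceptional. In that case her only observer is $m-1$, and
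\[
  \cN_m=[m]\setminus\{m-1\},\qquad \cN_{m-1}=[m].
\]

Put $D_i=N_i$ if $i>m$, or if $m$ is exceptional and $i\in\{m-1,m\}$. Put $D_i=\cN_i$ otherwise. This gives (a). If $k\in F_i$, choose $j\in D_k\setminus\cN_i$; then $g_i\le j<g_k$, which is (b).

All sets $D_k$ lie in $[m]$, so (c) holds for $i>m$. Suppose that $m$ is exceptional. Then $F_{m-1}=\emptyset$. Also, $m\in D_k$ only for $k=m-1$, and $m-1\notin F_m$ because $D_{m-1}=\cN_m$. This proves (c) in the two remaining cases.
\end{proof}

Fix these data, a game and a variant. Put $\kappa=1$ for point conjectures and $\kappa=1+\max_i|A_i|$ for belief conjectures. By Carath\'eodory's theorem, applied to payoff vectors in $\mathbb{R}^{A_i}$, a justifying belief can be replaced by one that uses at most $\kappa$ of its atoms. An \emph{$i$-tuple} is a list $(\tau^1,\dots,\tau^\kappa)$ of profiles that agree on $\cN_i$ and whose common $i$-th coordinate is a best response to some distribution on the list. It is an $i$-tuple \emph{at $\sigma$} if its entries agree with $\sigma$ on $\cN_i$. Repetitions are allowed. So $i$ has a justification at $\sigma$ with atoms in $\cS$ exactly when there is an $i$-tuple at $\sigma$ with entries in $\cS$.

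Let $\supp(\sigma)$ denote the profile of supports. In order of decreasing $g_i$, define
\begin{align*}
  \chi_i(\sigma)&=\big(\supp(\sigma),\,(\theta_k(\sigma))_{k\in F_i}\big),\\
  \theta_i(\sigma)&=\big\{(\chi_i(\tau^1),\dots,\chi_i(\tau^\kappa)):\ (\tau^h)_h\text{ is an $i$-tuple agreeing with $\sigma$ on }D_i\big\}.
\end{align*}
By Lemma~\ref{lem:structure}(b) this is not circular. Each of these functions takes finitely many values, and $\theta_i(\sigma)$ depends only on $\sigma_{D_i}$. The \emph{color} of $\sigma$ is
\[
  \chi(\sigma)=\big(\supp(\sigma),\,(\theta_k(\sigma))_{k\in N}\big).
\]

For each $i$, each value $v$ of $\sigma_{D_i}$ and each $c=(c_1,\dots,c_\kappa)\in\theta_i(v)$, fix an $i$-tuple $J_i(v,c)$ that agrees with $v$ on $D_i$ and realizes $c$. Call $c\in\theta_i(\sigma)$ \emph{admissible} for $i$ at $\sigma$ if the support it records for player $i$ is $\supp(\sigma_i)$. For such $c$, obtain $\widehat J_i(\sigma,c)$ from $J_i(\sigma_{D_i},c)$ by replacing the $i$-th coordinate of every entry by $\sigma_i$.

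\begin{lemma}[Canonical justifications]\label{lem:canonical}
If $c$ is admissible for $i$ at $\sigma$, then $\widehat J_i(\sigma,c)$ is an $i$-tuple at $\sigma$, and its $h$-th entry has color
\begin{equation}\label{eq:color}
  \big(c_h,\,(\theta_k(\sigma))_{k\notin F_i}\big).
\end{equation}
Conversely, the entries of any $i$-tuple at $\sigma$ have the colors \eqref{eq:color} for some admissible $c$.
\end{lemma}

\begin{proof}
If $i\in D_i$, the replacement changes nothing. If $i\notin D_i$, it preserves supports, and so by \eqref{eq:support} it produces an $i$-tuple. By Lemma~\ref{lem:structure}(c) it also preserves $\theta_k$ for every $k\in F_i$. In both cases the $h$-th entry has $\chi_i$-value $c_h$, and it agrees with $\sigma$ on $D_i\cup\{i\}=\cN_i$.

For $k\notin F_i$ we have $D_k\subseteq\cN_i$. So every profile that agrees with $\sigma$ on $\cN_i$ has $\theta_k$-value $\theta_k(\sigma)$. This proves \eqref{eq:color}. It also proves the converse: given an $i$-tuple $(\tau^h)_h$ at $\sigma$, take $c_h=\chi_i(\tau^h)$.
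\end{proof}

To count colors we use the following standard bounds \cite{Renegar}, \cite[Chapters~13 and~14]{BPR}. A family of $s$ real polynomials of degree at most $d\ge2$ in $k$ variables realizes at most $(sd)^{\mathrm{poly}(k)}$ sign vectors. If some variables are existentially quantified in a Boolean combination of sign conditions on the family, there is an equivalent quantifier-free formula in which the number and degrees of the polynomials obey the same bound. For rational coefficients, the sign vectors and the formula can be computed in time $(sd)^{\mathrm{poly}(k)}$ times a polynomial in the input length.

\begin{theorem}[Finite verification]\label{thm:ranked}
For each $n$ there is a polynomial $\pi$ with the following property. Let $G$ be a ranked network on $n$ players, let $\Gamma$ be any game, and put $a=\sum_i|A_i|$. For both variants:
\begin{enumerate}[label=(\roman*)]
  \item the stages stabilize within $2^{\pi(a)}$ rounds, and the predicted set is semi-algebraic;
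  \item every predicted profile has a witness set with at most $2^{\pi(a)}$ elements;
  \item for rational data, membership is decidable in time $2^{\pi(a)}$ times a polynomial in the input length, whose degree depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a quantity \emph{moderate} if it is at most $2^{\mathrm{poly}(a)}$, for a polynomial depending only on $n$. We claim that each $\theta_i(\sigma)$ is determined by the signs at $\sigma$ of a moderate number of polynomials of moderate degree.

Suppose this holds for all $k\in F_i$. Adding the coordinates of $\sigma$, whose signs give the supports, we obtain such a family for $\chi_i$. So $\chi_i$ takes a moderate number of values. Since $\kappa\le a+1$, the number of lists $c$ of $\kappa$ such values is moderate too. For a given $c$, the condition $c\in\theta_i(\sigma)$ is an existential formula in $O(a^2)$ variables, namely the entries of the tuple and their weights. It involves the family for $\chi_i$ at each entry, linear constraints, and best-response inequalities of degree at most $n+1$. Eliminating quantifiers for every $c$ gives the required family for $\theta_i$. There are only $n$ such steps, so the claim follows. In particular, the number $C$ of colors is moderate.

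(i) By Lemma~\ref{lem:canonical}, the lists of colors of the $i$-tuples at $\sigma$ depend only on $\chi(\sigma)$. By induction, every stage is a union of color classes. The stages therefore stabilize within $C$ rounds. By \eqref{eq:limit}, $\RatS$ is then a stage, so it is semi-algebraic and a union of color classes.

(ii) Let $\sigma\in\RatS$. Define finite sets $Z_k\subseteq\Delta(A_k)$ for $k=1,\dots,n$ in turn. The set $Z_k$ consists of $\sigma_k$ and the $k$-th coordinates of all entries of the tuples
\[
  J_i(v,c)\qquad\text{with }k\notin\cN_i,\quad v\in\prod_{j\in D_i}Z_j,\quad c\in\theta_i(v).
\]
If $k\notin\cN_i$, then $D_i\subseteq[k-1]$ by Lemma~\ref{lem:structure}(a), so only earlier sets are used. Put $H=1+n\kappa C^\kappa$ and $z_k=|Z_1|\cdots|Z_k|$, with $z_0=1$. Then $|Z_k|\le Hz_{k-1}$, so $z_k\le Hz_{k-1}^2$. Hence $z_n\le H^{2^n-1}$, which is moderate.

The set $\cS=\RatS\cap\prod_kZ_k$ contains $\sigma$. Let $\omega\in\cS$ and $i\in N$. There is an $i$-tuple at $\omega$ with entries in $\RatS$. By Lemma~\ref{lem:canonical}, some $\widehat J_i(\omega,c)$ has the same colors, so its entries also lie in $\RatS$. Their coordinates in $\cN_i$ are those of $\omega$, and each other coordinate $k$ lies in $Z_k$ by construction. Thus they lie in $\cS$, and $\cS$ is self-sustaining.

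(iii) For rational payoffs, the eliminations above can be carried out within the stated time. Listing the realizable sign vectors on $\Sigma$ then yields all colors, and evaluating the polynomials yields the color of the input profile. By Lemma~\ref{lem:canonical}, a color belongs to stage $t+1$ exactly when, for each $i$, it has an admissible $c$ for which all the colors \eqref{eq:color} belong to stage $t$. Apply this rule $C$ times.
\end{proof}

This proves Theorem~\ref{thm:main}(i). On transitive tournaments, the $\ER$ bound of \cite{FF} remains the sharper one.

\section{Unranked Monitoring}\label{sec:unranked}

A set $K\subseteq[0,1]^d$ is \emph{effectively closed} if it is obtained from the cube by deleting a recursively enumerable family of open balls with rational radii and rational centers in the cube.

\begin{theorem}[Universality]\label{thm:universal}
Let $G$ be a network that is not ranked, and let $K\subseteq[0,1]^d$ be effectively closed. There are a game $\Gamma$ with integer payoffs and a polynomial map $\Phi:[0,1]^d\to\Sigma$, with rational coefficients and a linear left inverse, such that
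\[
  \Phi(z)\in\Rat(\Gamma,G)\iff\Phi(z)\in\RatB(\Gamma,G)\iff z\in K .
\]
Under either variant, no profile $\Phi(z)$ has a finite witness set.
\end{theorem}

We first express $z\in K$ as a polynomial inequality along the orbit of a polynomial relation. We then build a game in which successive conjectures must follow that orbit.

\subsection{An orbit that tests membership}

\begin{lemma}[Orbit]\label{lem:orbit}
Let $K\subseteq[0,1]^d$ be effectively closed. There are an integer $r$, distinct rational points $w^0,w^1,\ldots\in(0,1]^r$, and integer polynomials $f(x)$ and $q(x,y)$ in $x,y\in\mathbb{R}^{d+r}$, with $q\ge0$ everywhere, such that for every $z\in[0,1]^d$ the points $x^t=(z,w^t)$ satisfy:
\begin{enumerate}[label=(\roman*)]
  \item $z\in K$ if and only if $f(x^t)\ge0$ for all $t\ge0$;
  \item $q(x^t,y)=0$ if and only if $y=x^{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the deleted balls as $\{z:\|(b+1)z-a\|<e\}$, where $(a,b,e)$ ranges over a recursively enumerable set $W\subseteq\Nat^{d+2}$ and $\Nat=\{0,1,\dots\}$. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} gives an integer polynomial $P$ such that $(a,b,e)\in W$ if and only if $P(a,b,e,c')=0$ for some tuple $c'$ of natural numbers. For $c=(a,b,e,c')\in\Nat^r$ put
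\[
  F(z,c)=\|(b+1)z-a\|^2+e^2\big(P(c)^2-1\big).
\]
This is non-negative when $P(c)\neq0$. When $P(c)=0$, it is non-negative exactly when $z$ is outside the corresponding ball. So $z\in K$ if and only if $F(z,c)\ge0$ for all $c\in\Nat^r$.

List $\Nat^r$ as $c^0,c^1,\dots$ by increasing coordinate sum, breaking ties lexicographically from the last coordinate. Put $w^t_l=1/(1+c^t_l)$. To obtain $f$, substitute $c_l=1/w_l-1$ in $F$ and multiply by a power of $w_1\cdots w_r$ that clears denominators. This gives (i).

Let $h(c)$ be the least $h$ with $c_h>0$, and let $h(0)=r$. The successor of $c$ in the list is $\Lambda_{h(c)}(c)$, where
\begin{align*}
  \Lambda_h(c)&=(c_h-1,\underbrace{0,\dots,0}_{h-1},c_{h+1}+1,c_{h+2},\dots,c_r)\qquad(h<r),\\
  \Lambda_r(c)&=(c_r+1,0,\dots,0).
\end{align*}
For $x=(z,w)$ and $y=(z',w')$, again with $c_l=1/w_l-1$, put
\[
  q_h(x,y)=\|z-z'\|^2+\sum_{l<h}(1-w_l)^2+(w_1\cdots w_r)^2\sum_{l=1}^r\big(w'_l(1+\Lambda_h(c)_l)-1\big)^2 .
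\]
Since $\Lambda_h$ is affine, this is a sum of squares of integer polynomials. Let $q=\prod_{h=1}^rq_h$, and take $x=x^t$, so that $c=c^t$. If $h>h(c)$, the middle term of $q_h$ is positive. If $h<h(c)$, then $\Lambda_h(c)_1=-1$, so the last term is positive. If $h=h(c)$, then $q_h$ vanishes exactly at $y=x^{t+1}$. This gives (ii).
\end{proof}

\subsection{The game}

\paragraph{Switches.}
Each player $i$ will own a finite set $V_i$ of binary \emph{switches}, and $A_i=\{0,1\}^{V_i}$. Each $v\in V_i$ has a \emph{gain} $\gamma_v$. This is a polynomial in the switches of the other players, each monomial of which has at most one factor from any one player. Payoffs are $u_i(a)=\sum_{v\in V_i}a_v\gamma_v(a)$.

Write $v(\sigma)$ for the probability that $v$ equals $1$, and $\gamma_v(\sigma)$ for the gain evaluated at these probabilities. Players randomize independently, so $u_i(\sigma_i,\tau_{-i})=\sum_{v\in V_i}v(\sigma)\gamma_v(\tau)$. Hence $\sigma_i\in\BR_i(\mu)$ if and only if, for every $v\in V_i$,
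\begin{equation}\label{eq:switch}
  v(\sigma)>0\ \Rightarrow\ \mathbb{E}_\mu\gamma_v\ge0,
  \qquad
  v(\sigma)<1\ \Rightarrow\ \mathbb{E}_\mu\gamma_v\le0 .
\end{equation}

Take $L\in\{2,3\}$ and the players $j_p,i_p$ from Proposition~\ref{prop:obstruction}, extended with period $L$. We call the $j_p$ \emph{registers}. Step $p$ is \emph{blind} if $i_p$ does not observe $j_{p+1}$, and \emph{sighted} otherwise. In a sighted step, $j_p$ does not observe $j_{p+1}$. If $L=3$, all steps are blind. If $L=2$, neither register is one of the checkers $i_p$.

Take $f$ and $q$ from Lemma~\ref{lem:orbit}, and let $\delta\ge1$ bound their degrees. Write $f=\sum f_\alpha x^\alpha$ and $q=\sum q_{\alpha\alpha'}x^\alpha y^{\alpha'}$ in multi-index notation, and let $\nu(x)=(x^\alpha)_{|\alpha|\le\delta}$ be the vector of monomials. Let $\mathbf{e}_l$ be the $l$-th unit multi-index.

\paragraph{Data.}
From now on, indices $p$ of switches are read modulo $2L$. For each $p$:
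\begin{itemize}
  \item player $j_p$ owns a block of switches $X_p=(X_{p,\alpha})_{|\alpha|\le\delta}$;
  \item player $j_{p+1}$ owns a block of switches $Y_p=(Y_{p,l})_{l\in[d+r]}$.
\end{itemize}
If step $p$ is sighted, $X_{p,0}$ has gain $X_{p+1,0}-1$. All other data switches have gain $0$. Each register thus has two $X$-blocks, which lets the game tell a successor from a predecessor even when $L=2$.

\paragraph{Tests.}
For each $p$, player $i_p$ owns one \emph{test switch} of index $p$ for each of the following gains:
\begin{align}
  &\pm\big(X_{p,\alpha+\mathbf{e}_l}-X_{p,\alpha}Y_{p,l}\big) &&(|\alpha|<\delta,\ l\in[d+r]),\tag{T1}\label{T1}\\
  &\textstyle\sum_\alpha f_\alpha X_{p,\alpha},\tag{T2}\label{T2}\\
  &\textstyle-\sum_{\alpha,\alpha'}q_{\alpha\alpha'}X_{p,\alpha}X_{p+1,\alpha'},\tag{T3}\label{T3}\\
  &X_{p+1,0}-X_{p,0} &&\text{(only if step $p$ is blind).}\tag{T4}\label{T4}
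\end{align}
These gains are allowed because $i_p$, $j_p$ and $j_{p+1}$ are distinct. Finally, every player in $N$ owns one more test switch, her \emph{guard}. Its gain is $\sum_v(v-1)$, summed over all test switches of the other players, guards included. This completes the game $\Gamma$. A profile is \emph{armed} if every test switch has probability $1$.

\paragraph{Intended strategies.}
Fix $z\in[0,1]^d$, let $x^t=(z,w^t)$, and put $x^{-1}=0$. For $t\ge0$, let $\xi_t$ be the strategy of $j_t$ that sets her test switches to $1$ and draws her data switches independently, with probabilities
\begin{equation}\label{eq:xi}
  X_t=\nu(x^t),\qquad X_{t+L}=0,\qquad Y_{t-1}=x^{t-1},\qquad Y_{t+L-1}=x^{t+L-1}.
\end{equation}
Let $\Phi(z)$ be the armed profile in which the registers play $\xi_0,\dots,\xi_{L-1}$. It is polynomial in $z$ with rational coefficients, and $z_l=X_{0,\mathbf{e}_l}(\Phi(z))$ gives a linear left inverse.

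\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Points of $K$ are predicted.} Let $z\in K$. Let $\cS$ consist of the armed profiles in which $j_0,\dots,j_{L-1}$ play $\xi_{t_0},\dots,\xi_{t_{L-1}}$, where $t_p\ge0$ and $t_p\equiv p\pmod L$. If $L=2$, we also require $|t_0-t_1|=1$. Then $\Phi(z)\in\cS$. We show that $\cS$ is self-sustaining under point conjectures. Guards have gain $0$ throughout $\cS$, so \eqref{eq:switch} needs checking only for \eqref{T1}--\eqref{T4} and for the switches $X_{p,0}$ of sighted steps.

Suppose that $j_t$ plays $\xi_t$ in $\sigma\in\cS$. Let $\sigma^{+}$ be obtained by giving $j_{t+1}$ the strategy $\xi_{t+1}$. Then $\sigma^+\in\cS$, and at $\sigma^+$ we have
\[
  X_t=\nu(x^t),\qquad Y_t=x^t,\qquad X_{t+1}=\nu(x^{t+1}),\qquad X_{t+L}=0 .
\]
For index $t$, the gains \eqref{T1}, \eqref{T3} and \eqref{T4} vanish at $\sigma^+$, and \eqref{T2} equals $f(x^t)\ge0$. For index $t+L$, the gains \eqref{T1}--\eqref{T3} vanish and \eqref{T4} is non-negative. There are three kinds of player to consider.
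\begin{itemize}
  \item \emph{The checker of a blind step $t$.} Apart from her guard, her tests have index $t$ or $t+L$, and any data switches she owns have gain $0$. She does not observe $j_{t+1}$, so $\sigma^+$ justifies her.
  \item \emph{The register $j_t$ of a sighted step $t$.} Here $L=2$, so her guard is her only test. She does not observe $j_{t+1}$. At $\sigma^+$, her switch $X_{t,0}$ has probability $1$ and gain $0$, while $X_{t+2,0}$ has probability $0$ and non-positive gain. So $\sigma^+$ justifies her.
  \item \emph{The checker of a sighted step.} Again $L=2$. She observes both registers, so she owns no test \eqref{T4}. The registers play $\xi_s$ and $\xi_{s+1}$ in $\sigma$, for some $s$. The tests of index $s$ and $s+2$ have non-negative gain at $\sigma$, as shown above. By \eqref{eq:xi}, we also have $X_{s+1}=\nu(x^{s+1})$, $Y_{s+1}=x^{s+1}$ and $X_{s+2}=X_{s+3}=0$. So \eqref{T1}--\eqref{T3} are non-negative for indices $s+1$ and $s+3$ too, and $\sigma$ itself justifies her.
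\end{itemize}
Every remaining player is justified by $\sigma$. Hence $\Phi(z)\in\Rat\subseteq\RatB$.

\emph{Witness sets contain the orbit.} Now let $\cS$ be any set that is self-sustaining under belief conjectures, and fix a justification in $\cS$ for each player at each of its profiles. Let $\sigma\in\cS$ be armed. By \eqref{eq:switch}, every test has non-negative expected gain under its owner's belief. The gain of a guard is never positive, so it vanishes at each atom of that belief. The atoms also retain the owner's strategy. Hence all atoms of all beliefs at $\sigma$ are armed.

Player $i_p$ observes $j_p$, so $X_p$ equals $X_p(\sigma)$ at every atom of her belief. Let $x$ be her expectation of $Y_p$. The tests \eqref{T1} give $X_{p,\alpha+\mathbf{e}_l}(\sigma)=X_{p,\alpha}(\sigma)x_l$, and so, by induction on $|\alpha|$,
\begin{equation}\label{eq:valid}
  X_p(\sigma)=X_{p,0}(\sigma)\,\nu(x).
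\end{equation}
Thus every $X$-block of every armed profile in $\cS$ has this form. If $X_{p,0}(\sigma)>0$, the block determines $x$, and we say that $\sigma$ \emph{displays $x$ at $p$}. We claim:
\begin{quote}
$(*)$\quad If an armed $\sigma\in\cS$ displays $x$ at $p$, then $f(x)\ge0$, and some armed profile in $\cS$ displays at $p+1$ a point $y$ with $q(x,y)=0$.
\end{quote}
Put $\lambda=X_{p,0}(\sigma)>0$. Test \eqref{T2} gives $\lambda f(x)\ge0$.

Suppose that step $p$ is blind, and consider the belief of $i_p$ at $\sigma$. By \eqref{eq:valid}, each atom $\tau$ has $X_{p+1}(\tau)=\lambda_\tau\nu(y_\tau)$ for some $\lambda_\tau\ge0$ and some $y_\tau$. Tests \eqref{T4} and \eqref{T3} give
\[
  \mathbb{E}[\lambda_\tau]\ge\lambda>0,\qquad
  \lambda\,\mathbb{E}\big[\lambda_\tau\,q(x,y_\tau)\big]\le0 .
\]
So some atom has $\lambda_\tau>0$. Since $q\ge0$, that atom has $q(x,y_\tau)=0$.

Suppose that step $p$ is sighted, and take an atom $\tau$ of the belief of $j_p$ at $\sigma$. Since $\lambda>0$, the gain $X_{p+1,0}-1$ has non-negative expectation, which forces $X_{p+1,0}(\tau)=1$. So the armed profile $\tau$ displays some $y$ at $p+1$. It also has $X_p(\tau)=X_p(\sigma)$, because $j_p$ owns this block. Player $i_p$ observes both $j_p$ and $j_{p+1}$, so her test \eqref{T3} at $\tau$ gives $\lambda q(x,y)\le0$. This proves $(*)$.

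Suppose that $\Phi(z)\in\cS$. This profile is armed and displays $x^0$ at $0$. By $(*)$ and Lemma~\ref{lem:orbit}(ii), each $x^t$ is displayed by an armed profile in $\cS$, and $f(x^t)\ge0$. By Lemma~\ref{lem:orbit}(i), $z\in K$. The points $x^t$ are distinct and a profile displays at most $2L$ points, so $\cS$ is infinite. Sets that are self-sustaining under point conjectures are a special case, which completes the proof.
\end{proof}

In the halving game of \cite[Theorem~6.2]{FF}, a belief can supply the required mean by mixing two boundary profiles. Here this is impossible. Every atom satisfies \eqref{eq:valid}, so a test that is linear in the belief measures the mean of a non-negative polynomial.

\subsection{Undecidability}

Number the Turing machines $e=1,2,\dots$, let $\mathcal{H}$ be the set of those that halt on empty input, and put
\[
  K_{\mathcal{H}}=[0,1]\setminus\bigcup_{e\in\mathcal{H}}\big(\tfrac34\,2^{-e},\ \tfrac54\,2^{-e}\big).
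\]
This set is effectively closed, contains $0$, and has infinitely many connected components. It contains $2^{-e}$ exactly when $e\notin\mathcal{H}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Theorem~\ref{thm:universal} to $K_{\mathcal{H}}$. The map $e\mapsto\Phi(2^{-e})$ reduces non-halting to membership in the resulting game. Together with the upper bound following \eqref{eq:limit}, this gives $\Pi^0_1$-completeness. If the predicted set were semi-algebraic, its preimage $K_{\mathcal{H}}$ would be semi-algebraic, and would have finitely many components. The stages are semi-algebraic, so by \eqref{eq:limit} they cannot stabilize. Finally, $\Phi(0)$ is a predicted rational profile without a finite witness set.
\end{proof}

Undecidability persists if one asks only for a rough estimate of what is played.

\begin{theorem}[Inapproximability]\label{thm:gap}
Let $G$ be a network that is not ranked. There are fixed action sets, a player $j$, a set $B\subseteq A_j$, and a computable sequence of games $\Gamma_e$ on these action sets, with rational payoffs, such that for both variants
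\[
  \max_{\sigma\in\RatS(\Gamma_e,G)}\sigma_j(B)=
  \begin{cases}0&\text{if }e\in\mathcal{H},\\ 1&\text{if }e\notin\mathcal{H}.\end{cases}
\]
\end{theorem}

\begin{proof}
Start from the game for $K_{\mathcal{H}}$, and put $z=2^{-e}$ and $x^0=(z,w^0)$. Give $j=j_0$ a new data switch $b$, and give $i_0$ new tests with gains
\[
  X_{0,0}-b\qquad\text{and}\qquad\pm\,b\,(Y_{0,l}-x^0_l)\quad\text{for all }l.
\]
Extend the guards to cover the new tests. Let $b$ have the same gain as the guard of $j_0$, and let $B$ be the set of actions with $b=1$.

Suppose that $e\notin\mathcal{H}$. Set $b=1$ in $\xi_0$ and $b=0$ in the other strategies $\xi_t$ of $j_0$, and keep the conjectures from the proof of Theorem~\ref{thm:universal}. The gain of $b$ is $0$ at armed profiles. The new tests have non-negative gain whenever $b=0$. If $j_0$ plays $\xi_0$, then $j_1$ plays $\xi_1$ in the conjecture of $i_0$, so $X_{0,0}=1$ and $Y_0=x^0$ there, and the new gains vanish. Hence a profile with $b=1$ lies in $\Rat$.

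Conversely, suppose that $b(\sigma)>0$ for some $\sigma\in\RatB$. Let $\tau\in\RatB$ be an atom of a belief justifying $j_0$ at $\sigma$. Then $b(\tau)>0$, and by \eqref{eq:switch} for $b$, all tests of the other players have probability $1$ at $\tau$. These include the guard of $i_0$. Since $i_0$ observes $j_0$, her guard forces the tests of $j_0$ to have probability $1$ at $\tau$ as well. So $\tau$ is armed. The new tests show that $X_{0,0}(\tau)>0$ and that $i_0$'s expectation of $Y_0$ is $x^0$. By \eqref{eq:valid}, $\tau$ displays $x^0$ at $0$. The proof of $(*)$ is unchanged, so $z\in K_{\mathcal{H}}$ and $e\notin\mathcal{H}$. The predicted sets contain the Nash equilibria and are therefore non-empty, so the maximum is $0$ when $e\in\mathcal{H}$.
\end{proof}

\section{Conclusion}

Four properties of an observation network, each required for all finite games, turn out to be equivalent: termination of elimination, semi-algebraicity of the predicted set, existence of finite witness sets, and decidability of membership. They hold exactly on ranked networks. Allowing beliefs can shorten a witness in a particular game, as \cite{FF} shows, but it does not move this boundary.

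Three questions remain. First, our undecidable games have large action sets, and we do not know whether membership is decidable for three players with two actions each. Second, ranked networks differ in difficulty. We have shown that the $\EXP$ bound is attained under point conjectures, but have not determined the complexity on each ranked network, or proved a matching bound under beliefs. Third, the constructions of Section~\ref{sec:unranked} rely on ties in payoffs, and it would be interesting to know how much of their behavior survives in generic games.

\end{document}
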